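# Robust Fusion of Sensor Histories: A Dichotomy for Autoregressive Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensors that track a common signal lose contact, each accumulates a history that the others have not seen. Fusing these histories optimally is difficult, because the weight that a reading deserves depends on when, and how accurately, the other sensors measured. We study Gaussian signals that obey a continuous-time autoregression with no exponentially growing mode. Each sensor observes the signal at $N$ possible clock ticks, on a private schedule that is independent of the data, with noise covariances of condition number at most $\kappa$.

If the dynamics have no undamped oscillation, then $O(\kappa\varepsilon^{-1}\log(1/\varepsilon)\log N)$ numbers per sensor suffice. These summaries combine by addition, and the sum over any set of sensors gives an error covariance within a factor $1+\varepsilon$ of the centralized Kalman filter for that set. The size does not depend on the number of sensors, their schedules or their precision. If the dynamics do have an undamped oscillation, then on a sufficiently fine clock any constant factor requires a number of bits linear in the elapsed time. We also show that the factor $\log N$ and a polynomial dependence on $\kappa$ are necessary, already for Brownian motion.

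## 1 Introduction

In a sensor network, links fail and nodes disappear, so a node must act on whatever information has reached it. Paskin and Guestrin [1] therefore asked for inference algorithms whose beliefs are correct before, during and after communication. Their central requirement, **partial correctness**, is that a belief be the posterior given the measurements behind the messages received so far. They obtained a relaxed version for static models and named dynamic models as the next goal.

Time adds a new difficulty. During a long partition the measurements keep arriving, and a node must compress them without knowing whom it will meet or what they will have measured. The right compression depends on exactly these unknowns. One precise reading elsewhere can make most of the node's history irrelevant, or can give one old reading great value for estimating a velocity. We would like small summaries with the following property.

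**Property 1 (Partial correctness over time).** *From the summaries of any set of nodes, formed without communication, one can compute nearly the posterior of the current state given all past measurements of those nodes.*

Funiak et al. [2] extended the methods of [1] to dynamic models, reconciling the nodes' beliefs after a partition by an approximate alignment step. In target tracking, the problem is known as track-to-track fusion. Local Kalman estimates are correlated through the process noise [3]. Even their optimal combination falls further behind the centralized filter as sensors are added [4].

The known exact methods each give something up. They communicate at every step (see [8]), or keep a state that grows with the length of the history [7], or require each node to know the measurement models of all the others [5]. One can guess those models instead [6], but optimality then depends on the guess. Spectral filtering [12, 13] compresses histories for certain time-invariant filters, whereas private schedules produce irregular, time-varying gains. We know of no earlier summary of sublinear size with a uniform guarantee against the centralized filter, even for the constant-velocity model.

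In this paper we determine when Property 1 is achievable for non-explosive Gaussian autoregressions, observed directly through noise of bounded anisotropy.

- Without an undamped oscillation, summaries of logarithmic size are $(1+\varepsilon)$-optimal for every set of nodes (Theorem 1). This case includes the random-walk, constant-velocity, constant-acceleration and Singer models.
- With an undamped oscillation and a fine clock, two nodes with $L$ measurements each need $\Omega(L)$ bits to come within any constant factor (Theorem 2).
- The logarithm and the bound on anisotropy cannot be removed (Theorems 3 and 4).

The summary has familiar parts. Batches of measurements are treated as though the motion during the batch were deterministic, as with tracklets [9]. The batches grow geometrically with age, as in streaming histograms [10, 11]. The contribution is a fusion rule, with a proof that it loses almost nothing however irregular and precise the measurements are.

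## 2 The fusion problem

The **signal** $X(t)\in\mathbb R^d$ solves
$$p(D)X=\dot W,$$
where $D=d/dt$, $W$ is a standard Brownian motion in $\mathbb R^d$, and $p$ is a real monic polynomial of degree $n\ge1$. We assume throughout that the roots $\lambda_1,\dots,\lambda_n$ of $p$ have nonpositive real parts. The **state** is $\mathbf x(t)=(X,X',\dots,X^{(n-1)})(t)$. The initial state is $\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$, independent of $W$. Any other nonsingular covariance for $W$ reduces to this one by a linear change of coordinates.

The model is **oscillatory** if $p(i\omega)=0$ for some real $\omega\ne0$.

The clock has ticks $0,h,\dots,Nh=T$, where $N\ge2$ and $T$ is the present. A **measurement** is a triple $(t,V,y)$, where $t$ is a tick and $y$ is $X(t)$ plus independent $\mathcal N(0,V^{-1})$ noise. Writing $v=\|V\|$, we assume that
$$\kappa^{-1}v\,\mathrm{Id}\preceq V\preceq v\,\mathrm{Id},\tag{1}$$
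and call $\kappa$ the **anisotropy**. The precision $v>0$ is unrestricted. A node's **schedule** is its finite list of pairs $(t,V)$. Schedules, and the set of nodes being fused, are arbitrary but independent of the signal and noise, so we treat them as fixed.

**Example 1 (tracking).** *Several radars observe the position of one target, with accuracies and outages known only to themselves. The polynomials $z$, $z^2$, $z^3$ and $z^2(z+\alpha)$, with $\alpha>0$, give the random-walk, constant-velocity, constant-acceleration and Singer models. The polynomial $(z+\alpha)^n$ gives Matérn dynamics. None of these is oscillatory, and neither is a damped oscillator. The anisotropy is the largest squared aspect ratio of an error ellipse, so $\kappa=1$ for scalar signals.* □

Each node maps its own measurements to a **summary**. A fusion node receives the summaries of a set $S$ of nodes and outputs an estimate $\hat{\mathbf x}$ of $\mathbf x(T)$. Let $P$ be the posterior covariance of $\mathbf x(T)$ given all measurements of $S$. This is the error covariance of the centralized Kalman filter.

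**Definition 1.** *The **loss** of a scheme is the least $R$ such that, for all schedules and all $S$,*
$$\mathbb E\,(\hat{\mathbf x}-\mathbf x(T))(\hat{\mathbf x}-\mathbf x(T))^\top\preceq R\,P .$$

## 3 Window summaries

### 3.1 Exact fusion needs the whole history

We first explain why some approximation must be allowed.

**Proposition 1.** *Let $X$ be scalar Brownian motion and $h=1$. Suppose that node 1 measures at ticks $1,\dots,N$ with unit variance, and that its summary consists of linear statistics of its readings. If fusion with a second node always has loss one, there are at least $N$ statistics.*

*Proof.* The readings have a nondegenerate joint law. Hence the weights that the posterior mean gives to node 1's readings must lie in the span of the statistics. Let node 2 measure once, at tick $j\in\{0,\dots,N-1\}$, and let its precision tend to infinity. The weights converge to a vector that is zero on ticks up to $j$ and positive afterwards, because the Kalman gains lie in $(0,1)$. These $N$ limits are linearly independent. □

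### 3.2 Windows and their moments

A **block** is a set of ticks $\{k2^jh,\dots,((k+1)2^j-1)h\}$. We identify a block $I$ with the interval that it spans, and write $\ell_I$ for its length and $t_I$ for its right endpoint. A single tick has length zero.

Fix $\delta\in(0,1)$. A block is **admissible** if $\ell_I\le\delta(T-t_I)$. The maximal admissible blocks are the **windows**. They partition the ticks.

**Definition 2.** *The **window summary** of a set of measurements holds, for each window $I$, the following sums over the measurements in $I$:*
$$\sum v\,t^j,\quad \sum V\,t^j\quad(0\le j\le 2n-2),\qquad \sum Vy\,t^j\quad(0\le j\le n-1).$$

**Proposition 2.** *A window summary has $O(nd^2\delta^{-1}\log N)$ entries. The summary of a disjoint union is the sum of the summaries. A summary can be advanced to any later time by adding the entries of adjacent windows.*

*Proof.* A window of $2^j$ ticks has an inadmissible parent, so $T-t_I<2^{j+1}h/\delta+2^jh$. There are therefore at most $2/\delta+2$ windows of each size. Additivity is clear. A block stays admissible as $T$ grows, so windows only merge. □

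Suppose that $V$ and $y$ are $\beta$-bit fixed-point numbers and that time is counted in ticks. For $M$ measurements, each entry can then be stored exactly in $O(\beta+n\log N+\log(dM))$ bits. For this purpose $v$ may be rounded up to a power of two, which at most doubles $\kappa$ in (1).

### 3.3 Computing a belief

Let $m_0$ be the multiplicity of $0$ as a root of $p$, and put $m=\max(m_0,1)$. Define $r(\ell)=n$ for $\ell\le1$ and $r(\ell)=m$ for $\ell>1$.

Consider a window with $\ell=\ell_I>0$. Put $r=r(\ell)$, and let $s\in[0,1]$ be time rescaled to the window. The **strength** of the window is
$$\mu_I=\ell^{2r-1}\min_\pi\sum v\,\pi(s)^2,\tag{2}$$
where the sum is over its measurements and $\pi$ ranges over real monic polynomials of degree $r-1$.

Choose a minimizer $\pi_I$ with all its roots in $[0,1]$. This is possible because moving a root to the nearest point of $[0,1]$ does not increase $|\pi|$ on that interval. For a function $\varphi$, let $\mathcal P\varphi$ on $I$ be the polynomial of degree less than $r$ that interpolates $\varphi$ at the roots of $\pi_I$ and at $s=1$. Repeated points are treated by Hermite interpolation. For a single tick, put $\mu_I=0$ and $\mathcal P\varphi=\varphi$.

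The fusion node forms its belief in two steps.

1. **Trim.** If some window has strength above one, let $I^*$ be the most recent such window. Divide its entries by $\mu_{I^*}$, and discard all older windows.
2. **Condition.** Multiply the prior by
$$\exp\Big(\sum\big[(\mathcal PX)(t)^\top Vy-\tfrac12(\mathcal PX)(t)^\top V(\mathcal PX)(t)\big]\Big),\tag{3}$$
where the sum is over the trimmed measurements. The **belief** $\mathcal N(\hat{\mathbf x},\hat P)$ is the resulting marginal of $\mathbf x(T)$.

Both (2) and (3) depend only on the summary. Each window contributes one Gaussian factor on the states at no more than $n$ times. One forward pass over the windows therefore computes the belief.

**Theorem 1.** *Suppose that the model is not oscillatory. There is $c>0$, depending only on $p$ and $\|\Sigma_0\|$, with the following property. Let $0<\varepsilon\le1/4$ and $\delta\le c\,\varepsilon/(\kappa\ln(1/\varepsilon))$. Then for every $h$ and $N$, and every finite set of measurements satisfying (1),*
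$$\mathbb E\,(\hat{\mathbf x}-\mathbf x(T))(\hat{\mathbf x}-\mathbf x(T))^\top\preceq(1+\varepsilon)P,\qquad (1-\sqrt\varepsilon)P\preceq\hat P\preceq(1+\sqrt\varepsilon)P .$$
*If $p(z)=z^n$, then $c$ depends only on $n$.*

The proof is in §4.

### 3.4 Partial beliefs

Let $\bar{\mathbf x}$ be the exact posterior mean. By orthogonality, Theorem 1 gives $\mathbb E(\hat{\mathbf x}-\bar{\mathbf x})(\hat{\mathbf x}-\bar{\mathbf x})^\top\preceq\varepsilon P$. The expected Kullback–Leibler divergence from the posterior to the belief is therefore $O(nd\,\varepsilon)$. Since summaries add, this is Property 1.

Window summaries can be passed along the spanning tree of [1]. A node sends each neighbor the sum of its own summary and the latest messages from its other neighbors, advanced to the present. Provided no measurement is counted twice, the sum held by a node is always the summary of a definite set of measurements. Theorem 1 applies to that set even when messages are missing or stale. The message size does not grow with the number of nodes.

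Additivity has two further consequences. A measurement that arrives arbitrarily late can be added to its window, and the summary of a withdrawn sensor can be subtracted.

## 4 Accuracy of the beliefs

The proof rests on an alternative. In a weak window, replacing a trajectory by its interpolant changes the likelihood little. A strong window determines the state so well that older data hardly matter. The strength $\mu_I$ controls both effects.

In this section the model is not oscillatory. The letter $C$ denotes constants that depend only on $p$ and $\|\Sigma_0\|$. The latter enters only through (4), which holds with $C=1$ when $p(z)=z^n$.

### 4.1 The variational form of the posterior

For $\varphi$ in the Sobolev space $H^n([0,T];\mathbb R^d)$, let $\boldsymbol\varphi(t)$ be its vector of derivatives of order less than $n$. Put
$$J_t(\varphi)=\boldsymbol\varphi(0)^\top\Sigma_0^{-1}\boldsymbol\varphi(0)+\int_0^t|p(D)\varphi|^2,\qquad J=J_T .$$
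We use the same letter for a quadratic form and its bilinear form.

Given a set of measurements, let $\langle f,g\rangle=\sum f^\top Vg$. Write $\|f\|$ for the corresponding seminorm and $\|f\|_I$ for its restriction to a window. Let $a(\varphi)=J(\varphi)+\|\varphi\|^2$. Let $a_t(\varphi)$ be $J_t(\varphi)$ plus the measurement terms at times up to $t$.

We use the standard correspondence between Gaussian estimation and splines [14], in the following form.

- If $f$ is a finite linear combination of coordinates of states, then $\operatorname{Var}f(X)=\sup_\varphi f(\varphi)^2/J(\varphi)$.
- Let $u$ be the **representer** of $f$, defined by $a(u,\varphi)=f(\varphi)$ for all $\varphi$. The posterior mean of $f(X)$ is $\langle u,y\rangle$. Its posterior variance is $a(u)=f(u)=\sup_\varphi f(\varphi)^2/a(\varphi)$.

The absence of oscillation is used only through the bounds
$$\int_0^t|\varphi^{(k)}|^2\le CJ_t(\varphi)\quad(m\le k\le n),\qquad |\varphi^{(k)}(t)|^2\le CJ_t(\varphi)\quad(m\le k<n).\tag{4}$$
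To verify them, write $p(z)=z^{m_0}p_1(z)$. If $p_1=1$ there is nothing to prove. Otherwise, all roots of $p_1$ have negative real part. The vector $(\varphi^{(m_0)},\dots,\varphi^{(n-1)})$ is then the state of an exponentially stable linear system with input $p(D)\varphi$. Its squared $L^2$ and supremum norms on $[0,t]$ are thus at most $CJ_t(\varphi)$. Finally, $\varphi^{(n)}$ is a linear combination of this state and the input.

From now on, $\langle\cdot,\cdot\rangle$, $a$ and $\mu_I$ refer to the trimmed measurements. In particular, every $\mu_I\le1$.

### 4.2 A single window

Put $R_I(\varphi)=\int_I|\varphi^{(r(\ell_I))}|^2$. By (4),
$$\sum_{I:\ t_I\le t}R_I(\varphi)\le CJ_t(\varphi).\tag{5}$$

We measure the state at $t_I$ on a time scale $\rho>0$ by
$$|\varphi|_\rho^2=\sum_{k<n}\rho^{\,2\min(k,\,r(\rho)-1)+1-2r(\rho)}\,|\varphi^{(k)}(t_I)|^2 .$$
All exponents are at most $-1$, and the expression is continuous at $\rho=1$. Hence
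$$|\varphi|_\rho^2\le(\ell/\rho)\,|\varphi|_\ell^2\qquad(\rho\ge\ell>0).\tag{6}$$

**Proposition 3.** *For every window $I$ and every $\varphi$,*
$$\|\varphi-\mathcal P\varphi\|_I^2\le\mu_IR_I(\varphi).\tag{7}$$
*If $\mu_I>0$, then also*
$$|\varphi|_{\ell_I}^2\le\frac{C\kappa}{\mu_I}\,a_{t_I}(\varphi).\tag{8}$$

*Proof.* Single ticks are trivial, so let $\ell=\ell_I>0$ and $r=r(\ell)$. We work one coordinate at a time in the rescaled variable $s$. Let $e=\varphi-\mathcal P\varphi$ and $E^2=\int_0^1|\partial_s^r\varphi|^2ds$. Summed over coordinates, $E^2$ equals $\ell^{2r-1}R_I(\varphi)$.

Let $\tau$ be the list of roots of $\pi_I$. Newton's formula gives
$$e(s)=\pi_I(s)\big(\varphi[\tau,s]-\varphi[\tau,1]\big).$$
Each divided difference is a value of $\partial_s^{r-1}\varphi/(r-1)!$, so $|e(s)|\le E\,|\pi_I(s)|$. Together with (1) and (2), this proves (7). Moreover, $e$ has $r$ zeros counted with multiplicity. By Rolle's theorem, $|\partial_s^ke|\le E$ on $[0,1]$ for all $k<r$.

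Next, let $q$ be a nonzero real polynomial of degree less than $r$. For a root $z$ of $q$, write $M_z=\max_{s\in[0,1]}|s-z|$. On $[0,1]$ we have
$$|s-z|\ge\tfrac13M_z\,|s-\operatorname{Re}z|\quad\text{if }|z|\le2,\qquad |s-z|\ge\tfrac13M_z\,s\quad\text{if }|z|>2 .$$
Multiply these inequalities, and insert extra factors $s$ if $\deg q<r-1$. We obtain a real monic $\pi$ of degree $r-1$ with $|q|\ge3^{1-r}\|q\|_\infty|\pi|$ on $[0,1]$. Applying this to each coordinate of $\mathcal P\varphi$, and using (1) and (2), gives
$$\|\mathcal P\varphi\|_I^2\ge\kappa^{-1}9^{1-r}\ell^{1-2r}\mu_I\,\sup_I|\mathcal P\varphi|^2 .$$

The derivatives in $s$ of a polynomial of degree less than $r$ are at most $C$ times its supremum. For $k<r$ we therefore have
$$\ell^{2k+1-2r}|\varphi^{(k)}(t_I)|^2\le\frac{C\kappa}{\mu_I}\|\mathcal P\varphi\|_I^2+2R_I(\varphi)\le\frac{C\kappa}{\mu_I}\big(\|\varphi\|_I^2+R_I(\varphi)\big),$$
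where the last step uses (7) and $\mu_I\le1$. Now apply (5).

Terms with $k\ge r$ occur in $|\varphi|_\ell^2$ only when $\ell>1$ and $r=m$. They have weight $1/\ell<1$ and are bounded by (4). □

### 4.3 Cutting off the past

We now erase the part of a trajectory that precedes a window, at almost no cost. Later measurements may be arbitrarily precise, so an additive correction could be very expensive. We instead multiply by a scalar function with values in $[0,1]$, which cannot increase any measurement term. We use powers of $t/(t+\rho)$. This choice controls the prior term because of the classical fact that $p'/p$ is positive real.

**Proposition 4.** *There is a constant $C_0$ such that the following holds whenever $\mu_I>0$ and $\gamma=C_0\kappa\delta/\mu_I\le1$. For every $\varphi$ there is $\psi$ that vanishes on $[0,t_I]$, has the same state as $\varphi$ at time $T$, and satisfies $a(\psi)\le(1+\gamma)a(\varphi)$.*

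*Proof.* Shift time so that $t_I=0$. The present is then $T'=T-t_I\ge\ell_I/\delta$. For $\rho>0$, let $\chi(t)=t/(t+\rho)$.

*One multiplication.* Put $w=\varphi/(t+\rho)$ on $[0,T']$, so that $\chi\varphi=tw$. The identity $p(D)(tw)=t\,p(D)w+p'(D)w$ gives
$$|p(D)\varphi|^2-|p(D)(\chi\varphi)|^2=(2t\rho+\rho^2)\,|p(D)w|^2+2\rho\;p(D)w\cdot p'(D)w .$$
Let $w_j=\prod_{i\ne j}(D-\lambda_i)w$. Then $p'(D)w=\sum_jw_j$, and $p(D)w=w_j'-\lambda_jw_j$ for every $j$. Both of these functions are real, and $\operatorname{Re}\lambda_j\le0$. Hence
$$p(D)w\cdot p'(D)w=\sum_j\operatorname{Re}\big[(w_j'-\lambda_jw_j)\cdot\overline{w_j}\big]\ge\frac12\frac d{dt}\sum_j|w_j|^2 .$$
Integrating gives
$$\int_0^{T'}|p(D)(\chi\varphi)|^2\le\int_0^{T'}|p(D)\varphi|^2+\rho\sum_j|w_j(0)|^2 .\tag{9}$$

Each $w_j$ is a linear combination of the $w^{(k)}$ with $m-1\le k\le n-1$. By Leibniz's rule,
$$\rho\,|w^{(k)}(0)|^2\le C\sum_{i\le k}\rho^{2i-2k-1}|\varphi^{(i)}(0)|^2 .$$
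For fixed $i$, the largest coefficient occurs at $k=n-1$ when $\rho\le1$, and at $k=\max(i,m-1)$ when $\rho>1$. In both cases it equals the coefficient in $|\varphi|_\rho^2$. The last term of (9) is therefore at most $C|\varphi|_\rho^2$.

Leibniz's rule also gives $|(\chi\varphi)^{(k)}(0)|^2\le C\sum_{i<k}\rho^{2i-2k}|\varphi^{(i)}(0)|^2$. Hence $|\chi\varphi|_\rho\le C|\varphi|_\rho$.

*Erasing the past.* Let $\psi_0=\chi^n\varphi$ for $t\ge0$, and let $\psi_0=0$ earlier. It vanishes to order $n$ at $0$, so it lies in $H^n$. Applying (9) $n$ times, and then (6) and (8), gives
$$J(\psi_0)\le\int_0^{T'}|p(D)\varphi|^2+\frac{C_1\kappa\ell_I}{\mu_I\rho}\,a_{t_I}(\varphi)\qquad(\rho\ge\ell_I),$$
with $C_1\ge1$. Choose $\rho=C_1\kappa\ell_I/\mu_I$. Since $0\le\chi\le1$, we obtain $a(\psi_0)\le a(\varphi)$. Also $\rho/T'\le C_1\kappa\delta/\mu_I$, which is at most one if $C_0\ge C_1$.

*Restoring the present state.* Let $g$ be the Taylor polynomial of degree $n-1$ of $\chi^{-n}=(1+\rho/t)^n$ at $T'$. Put $\psi=g\psi_0$. Then $\psi$ and $\varphi$ have the same state at $T'$. On $[0,T']$,
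$$|(g-1)^{(k)}|\le C(\rho/T')\,T'^{-k}\qquad(0\le k\le n).$$

With zero initial value, $(D-\lambda_j)^{-1}$ has norm at most $T'$ on $L^2[0,T']$, because its kernel is bounded by one. The ratio $p^{(k)}/p$ is a sum of products of $k$ factors $(z-\lambda_j)^{-1}$. Since $\psi_0$ has zero state at $0$, it follows that
$$\|p^{(k)}(D)\psi_0\|_{L^2}\le CT'^k\|p(D)\psi_0\|_{L^2}.$$
The expansion
$$p(D)\big((g-1)\psi_0\big)=\sum_{k=0}^n\frac{(g-1)^{(k)}}{k!}\,p^{(k)}(D)\psi_0$$
now gives $J((g-1)\psi_0)\le C(\rho/T')^2J(\psi_0)$. The measurement terms satisfy the same bound pointwise. Thus $a(\psi)\le(1+C\rho/T')^2a(\varphi)$, which proves the claim for large enough $C_0$. □

### 4.4 Proof of Theorem 1

Fix a linear functional $f$ of the state at time $T$. Let $P_f$ be its true posterior variance, and let $u$ be its representer for the trimmed measurements. Put
$$\eta=\kappa\delta\ln\frac e{\kappa\delta}.$$
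By taking $c$ small, we can make $\eta/\varepsilon$ smaller than any given constant. In particular, we may assume that $C_0\kappa\delta\le1$.

**Trimming costs little.** Trimming reduces precisions, so $P_f\le a(u)$. If it occurs, the window $I^*$ has strength one afterwards. Apply Proposition 4 to $u$ and $I^*$. The resulting $\psi$ vanishes wherever a measurement was changed, so $a(\psi)$ is the same for the original and the trimmed measurements. Hence $P_f\ge f(\psi)^2/a(\psi)$. Since $f(\psi)=f(u)=a(u)$, we get
$$P_f\le a(u)\le(1+C_0\kappa\delta)P_f .\tag{10}$$

**The representer is small on strong windows.** Apply Proposition 4 to $u$ and any window with $\gamma\le1$. Since $a(u,\psi)=f(\psi)=a(u)$,
$$a(\psi-u)=a(\psi)-a(u)\le\gamma\,a(u).$$
Up to time $t_I$, we have $\psi-u=-u$. Every window of positive strength therefore satisfies
$$a_{t_I}(u)\le\min(1,C_0\kappa\delta/\mu_I)\,a(u).$$
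For each $\lambda\in(0,1)$, apply this bound and (5) to the most recent window of strength above $\lambda$, if there is one. Integrating over $\lambda$ gives
$$\sum_I\mu_I\big(R_I(u)+\|u\|_I^2\big)\le C\,a(u)\int_0^1\min\Big(1,\frac{\kappa\delta}\lambda\Big)d\lambda=C\eta\,a(u).$$
By (7), (5) and Cauchy–Schwarz, it follows that for all $\varphi$,
$$\|u-\mathcal Pu\|^2\le C\eta\,a(u),\qquad \langle u,\varphi-\mathcal P\varphi\rangle^2\le C\eta\,a(u)J(\varphi),\qquad\|\varphi-\mathcal P\varphi\|^2\le CJ(\varphi).\tag{11}$$

**The reported variance.** The belief corresponds to the form $\tilde a(\varphi)=J(\varphi)+\|\mathcal P\varphi\|^2$. Let $\tilde u$ represent $f$ in this form. Under the belief, $f$ has mean $\langle\mathcal P\tilde u,y\rangle$ and variance $f(\tilde u)$. For all $\varphi$,
$$\tilde a(\tilde u-u,\varphi)=a(u,\varphi)-\tilde a(u,\varphi)=\langle u,\varphi-\mathcal P\varphi\rangle+\langle u-\mathcal Pu,\mathcal P\varphi\rangle .$$
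Taking $\varphi=\tilde u-u$ and using (11) gives
$$\tilde a(\tilde u-u)\le C\eta\,a(u).\tag{12}$$
The last bound in (11) shows that $a\le C\tilde a$. Therefore
$$|f(\tilde u)-f(u)|=|a(u,\tilde u-u)|\le C\sqrt\eta\;a(u).$$
Together with (10), this proves the bounds on $\hat P$.

**The actual error.** Let $g=\mathcal P\tilde u-u$. By (11) and (12), $\|g\|^2\le C\eta\,a(u)$. The equations that define $u$ and $\tilde u$ give
$$\langle g,\varphi\rangle=\langle u+g,\ \varphi-\mathcal P\varphi\rangle+J(u-\tilde u,\varphi).$$
By (11) and (12) again, $\langle g,\varphi\rangle^2\le C\eta\,a(u)J(\varphi)$. Thus $\operatorname{Var}\langle g,X\rangle\le C\eta\,a(u)$.

Suppose first that the noise has the trimmed precisions. Then $\langle u,y\rangle$ is the posterior mean, and our estimate differs from it by $\langle g,y\rangle$. Its mean squared error is
$$a(u)+\operatorname{Var}\langle g,X\rangle+\|g\|^2\le(1+C\eta)\,a(u).$$
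The true noise covariances are no larger than the trimmed ones. Since the estimate is linear in the readings, its true error is no larger either. By (10), that error is at most $(1+\varepsilon)P_f$ when $c$ is small. As $f$ was arbitrary, the theorem follows. □

## 5 Lower bounds

The results of this section hold for arbitrary encoders that output $b\ge1$ bits. The nodes may use different encoders, may know $T$, and may share a random seed with the fusion node. The fusion node may be told the schedules. Constants $c,C>0$ depend only on the model.

We use the following decomposition. Suppose that functions $G_i$ satisfy $J(\sum\xi_iG_i)\le|\xi|^2$ for all $\xi$. Then we may write
$$X=Z+\sum_i\xi_iG_i,\tag{13}$$
where the $\xi_i$ are independent standard normals and $Z$ is Gaussian and independent of them. Indeed, the variance formula in §4.1 gives $\sum_if(G_i)^2\le\operatorname{Var}f(X)$ for every $f$, so the remaining covariance is positive semidefinite. Only finitely many states will be involved.

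### 5.1 Hidden signs

Two nodes can detect a faint signal by subtracting their readings. Suppose, however, that the signal carries random signs known to only one node. The other node then cannot tell which combination of its readings will be needed. We make this precise by a strong data processing argument of the kind used in [16].

**Proposition 5.** *Let $\theta$ be uniform on $\{-\theta_0,\theta_0\}$, where $1\le\theta_0\le2$. For $j\le L$, let $r_j$ be uniform signs and let $\zeta_j,\alpha_j,\beta_j$ be standard normals, with all these variables and $\theta$ independent. Put*
$$A_j=\nu\zeta_j+\sigma\alpha_j,\qquad B_j=\nu\zeta_j+\theta r_jg_j+\sigma\beta_j,$$
*where $\|g\|_2\le\nu/8$ and $\|g\|_\infty\le\sigma/(16\sqrt b)$. Let $M$ be a $b$-bit function of $A$. Then every guess of the sign of $\theta$ from $(M,B,r)$ is wrong with probability at least $1/5$.*

*Proof.* Put $s_j=r_j\operatorname{sgn}\theta$. Then $\operatorname{sgn}\theta$ is independent of $(s,A,B)$. Given $s$, shift each $\zeta_j$ by $-\theta_0s_jg_j/\nu$. By Pinsker's inequality, this changes the joint law by at most $1/8$ in total variation.

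Under the new law, $B$ is independent of $s$. Given $B$, the pairs $(s_j,A_j)$ are independent. After an affine change of variable, $A_j$ becomes $Y_j=\rho_js_j+\mathcal N(0,1)$, with $|\rho_j|\le1/(8\sqrt b)$.

We have $\mathbb E[s_j\mid Y_j]=\tanh(\rho_jY_j)$. By symmetry,
$$\mathbb E\,e^{\lambda\tanh(\rho_jY_j)}\le\mathbb E\cosh(\lambda\rho_jY_j)\le e^{\lambda^2\rho_j^2}.$$
Let $U$ be conditionally independent of $s_j$ given $Y_j$. Bounding relative entropy by $\chi^2$, and then using the Donsker–Varadhan inequality, gives
$$I(s_j;U)\le\mathbb E\big[\mathbb E(s_j\mid U)^2\big]\le4\rho_j^2\,I(Y_j;U).$$
Apply this conditionally on $B$, with $U=(M,A_{<j})$. By the chain rule and data processing,
$$I(s;M,B)\le\sum_jI(s_j;M,A_{<j}\mid B)\le\frac{I(A;M\mid B)}{16b}\le\frac{\ln2}{16}.$$

The new law is thus within $0.15$ in total variation of one under which $s$ is independent of $(M,B)$. Under that law, $\operatorname{sgn}\theta$ is independent of $(M,B,r)$. The error probability is therefore at least $1/2-1/8-0.15>1/5$. □

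If $\theta$ is instead standard normal, we may condition on $|\theta|$, which lies in $[1,2]$ with probability above $1/4$. Every estimate of $\theta$ then has mean squared error at least $1/20$.

### 5.2 Undamped oscillations

A sensor that samples at the zeros of an oscillation cannot see it. Such aliasing is known to matter for filtering with lost packets [15]. Here it rules out compression.

**Theorem 2.** *Suppose that the model is oscillatory and $d=1$. Let $\omega>0$ be the largest frequency with $p(i\omega)=0$, and put $\Delta=\pi/\omega$. Let $T=(2L+1)\Delta$ and $h=\Delta/K$, where $K\ge CL^n$ is an integer. Then every scheme with $b$-bit summaries has loss at least $c\sqrt{L/b}$. This holds already for two nodes with $L$ measurements each, even if the second node sends its raw data.*

*Proof.* The loss is always at least one, so we may assume that $L/b$ is large. Let $k$ be the multiplicity of $i\omega$. Put $t_j=(L+j)\Delta$, so that $T=t_{L+1}$.

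For $j=1,\dots,L$, node 1 measures at $t_j$ and node 2 measures at $t_j+r_jh$, where the $r_j$ are uniform signs. Both use noise variance $\sigma^2$, chosen below.

*The error from summaries.* Fix a smooth function $F$ that vanishes near $0$ and equals one on $[1,\infty)$. Put
$$G(t)=\Gamma\,F\big(t/(L\Delta)\big)\sin\omega t .$$
Since $p$ vanishes to order $k$ at $\pm i\omega$, we have $|p(D)G|\le C\Gamma L^{-k}$. Thus $J(G)\le1/2$ for $\Gamma=c_1L^{k-1/2}$ with a small constant $c_1$.

Let $G_1,\dots,G_L$ be translates of a fixed smooth bump. We take $G_j$ to be supported within $\Delta/2$ of $t_j$, equal to a constant $\nu>0$ within $\Delta/4$ of $t_j$, and scaled so that $J(G_j)\le1/2$. Then (13) gives
$$X=Z+\theta G+\sum_j\zeta_jG_j .$$

Condition on $Z$ and the seed, and reveal both to the fusion node. We have $G(t_j)=0$ and $G(t_j+r_jh)=r_jg_j$, where $g_j=(-1)^{L+j}\Gamma\sin\omega h$. Choose $\sigma=16\sqrt b\,\Gamma\omega h$. The bound on $K$ ensures that $h\le\Delta/4$ and $\|g\|_2\le\nu/8$. After $Z$ is subtracted, the readings are those of Proposition 5. Averaged over $r$, every estimate of $\theta$ has mean squared error at least $1/20$.

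Let $\Phi$ be the transition matrix of the state over time $\Delta$. By the maximality of $\omega$, only the roots $\pm i\omega$ give $\Phi$ the eigenvalue $-1$. Let $q$ be the factor of its characteristic polynomial that belongs to the other eigenvalues. Then $q(-1)\ne0$ and $q(\Phi)(\Phi+\mathrm{Id})^k=0$.

Consider the query $f(\mathbf x)=\mathbf e^\top q(\Phi)\mathbf x$, where $\mathbf e$ selects the coordinate $X'$. The state of $G$ at time $T$ is an eigenvector of $\Phi$ with eigenvalue $-1$, and the bumps vanish near $T$. Hence $f(\mathbf x(T))$ equals $\pm q(-1)\omega\Gamma\theta$ plus a function of $Z$. For some $r$, the scheme therefore estimates this query with mean squared error at least $cL^{2k-1}$.

*The centralized error.* Fix any $r$. Let $A_j,B_j$ now denote the raw readings, and put $Y_j=r_j(B_j-A_j)/h$.

On $[0,T]$, the state has second moment $O(L^{2n-1})$. Its increments over time at most $h$ have second moment $O(h^2L^{2n-1}+h)=O(1)$. Thus $Y_j$ is the sum of $X'(t_j)$, an error of second moment $O(1)$, and independent noise of variance $2\sigma^2/h^2=O(bL^{2k-1})$.

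Write $q(z)=\sum q_iz^i$. For $j\le L-n$, the sum $\hat f_j=\sum_iq_iY_{j+i}$ equals $f(\mathbf x(t_j))$ plus an error of second moment $O(1)$ and a fixed moving average of that noise.

Put $\ell=\lceil\sqrt{bL}\,\rceil$, so that $4n\le\ell<L$. The matrix $(-1)^iq(\Phi)\Phi^i$ is a polynomial in $i$ of degree less than $k$. Propagating the state from $t_{L-\ell}$ shows that, for $L-\ell\le j\le L+1$, the sequence $(-1)^jf(\mathbf x(t_j))$ is a random polynomial of degree less than $k$ plus errors of variance $O(\ell^{2k-1})$.

Fit such a polynomial to $(-1)^j\hat f_j$ on $L-\ell\le j\le L-n$ by least squares, and evaluate it at $L+1$. This rule reproduces polynomials and has weights of size $O(1/\ell)$. Its mean squared error is
$$O\big(\ell^{2k-1}+bL^{2k-1}/\ell\big)=O\big(L^{2k-1}\sqrt{b/L}\big).$$
The Kalman filter does at least as well. Dividing the two bounds proves the theorem. □

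The clock in Theorem 2 needs only $N=T^{O(1)}$ ticks. On that clock, Theorem 1 handles any fixed non-oscillatory scalar model with $O(\log T)$ numbers, for fixed $\varepsilon$. Every oscillatory one needs $\Omega(T)$ bits for bounded loss.

### 5.3 Anisotropic sensors

**Theorem 3.** *Let $X$ be planar Brownian motion and $h=1$. For two nodes with anisotropy at most $\kappa$, every scheme with $b$-bit summaries has loss at least*
$$c\,\min\big\{(N/b)^{1/2},\ (\kappa/b^2)^{1/6}\big\}.$$
*In particular, bounded loss requires $b=\Omega(\min(N,\sqrt\kappa))$.*

*Proof.* Let $L=\min\{N-1,\lfloor(\kappa b/400)^{1/3}\rfloor\}$. We may assume that $L\ge b$, since otherwise the claim is trivial for small $c$. In particular, $\kappa\ge400$. Put $\sigma^2=b/L$ and $t_j=T-L-1+j$ for $1\le j\le L$.

At time $t_j$, node 1 reads $X_2$ and node 2 reads $X_2+r_jX_1/(16L)$, where the $r_j$ are uniform signs. Both readings have noise variance $\sigma^2$. Each node also takes a weak reading of $X_1$, with variance $\kappa\sigma^2/2$. A node's two readings together form a measurement of anisotropy at most $\kappa$.

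Apply (13) with the ramp $G(t)=(t-T+L)_+/\sqrt L$ in the first coordinate, and call its coefficient $\theta$. In the second coordinate, use tents of height $1/2$ and half-width $1/2$ at the $t_j$. These functions are orthonormal for $J$. Given $Z$, the strong readings satisfy Proposition 5 with $\nu=1/2$ and $g_j=G(t_j)/(16L)$.

When $|\theta|\le2$, deleting $\theta G$ from the weak readings shifts them by squared Mahalanobis distance at most $16L^3/(\kappa b)\le1/25$. This changes the law by at most $1/10$ in total variation. After the deletion, we can condition on the weak readings together with $Z$. For $|\theta|\in[1,2]$, the sign of $\theta$ is therefore guessed wrongly with probability at least $1/10$. Since $G(T)=\sqrt L$, the mean squared error for $X_1(T)$ is at least $L/40$ for some $r$.

A centralized estimator can multiply the difference of the strong readings by $16Lr_j$. This gives $X_1(t_j)$ with noise variance $512\,bL$. Averaging the last $\ell=\lceil\sqrt{bL}\,\rceil$ of these values gives error at most $\ell+512\,bL/\ell=O(\sqrt{bL})$. The loss is thus at least $c\sqrt{L/b}$. □

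### 5.4 The logarithm is necessary

The more nodes take part in the fusion, the shorter the stretch of history that matters. A node that does not know their number must prepare for every time scale. We quantify this using the bound on the Fisher information of a short message from [17], which we rederive.

**Theorem 4.** *Let $X$ be scalar Brownian motion, $h=1$, and $\Lambda=1+\lfloor\log_4N\rfloor$. Consider $2N^2\Lambda$ nodes, each of whose summaries consists of $b$ bits or of $b$ linear statistics of its readings. Then the loss is at least $\sqrt{\Lambda/b}\,/26$.*

*Proof.* We may assume that $b\le\Lambda$. Every node measures at every tick, with noise standard deviation $\sigma=N$.

For $0\le j<\Lambda$, put $\tau_j=4^j$ and $G_j(t)=(t-T+\tau_j)_+/\sqrt{\tau_j}$. Then $J(G_j)=1$. Let $e_j$ be the vector of values of $G_j/\tau_j$ at the ticks. We have $\|e_j\|_1\le\tau_j^{1/2}$ and $\|e_j\|_\infty\le\tau_j^{-1/2}$, so $0\le e_i\cdot e_j\le2^{-|i-j|}$. The Gram matrix of these vectors thus has norm at most $3$.

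Let $\alpha_i$ be the standardized noise vector of node $i$. Let $\xi_i$ be its conditional mean given $X$, the seed and the node's summary. For linear statistics, $\xi_i$ is a projection of $\alpha_i$ onto at most $b$ dimensions. For bits, we use the fact that a law with mean $\xi$ has relative entropy at least $|\xi|^2/2$ from the standard normal law. In both cases, $\mathbb E|\xi_i|^2\le2b$. Hence
$$\sum_j\mathbb E(\xi_i\cdot e_j)^2\le6b .$$

Choose $j$ so that the average of $\mathbb E(\xi_i\cdot e_j)^2$ over all nodes is at most $6b/\Lambda$, and write $\tau=\tau_j$. Let $S$ consist of the $\lceil\sigma^2\Lambda/(b\tau^2)\rceil$ nodes for which this quantity is smallest.

Write $X=Z+\theta G_j$ as in (13), and reveal $Z$. The derivative in $\theta$ of the joint log density of $\theta$ and the readings of $S$ is
$$U=\frac\tau\sigma\sum_{i\in S}\alpha_i\cdot e_j-\theta .$$
Integration by parts gives $\mathbb E[(\hat\theta-\theta)U]=1$ for every square-integrable estimate $\hat\theta$.

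If $\hat\theta$ uses only $Z$, the seed and the summaries, we may replace each $\alpha_i$ by $\xi_i$ in this identity. Given $Z$, $\theta$ and the seed, the $\xi_i$ are independent and have mean zero. The modified $U$ therefore has second moment at most
$$1+|S|\,\frac{\tau^2}{\sigma^2}\cdot\frac{6b}\Lambda\le13 .$$
By Cauchy–Schwarz, $\mathbb E(\hat\theta-\theta)^2\ge1/13$. Since $G_j(T)=\sqrt\tau$, the error for $X(T)$ is at least $\tau/13$.

Averaging all readings of $S$ over the last $\ell=\lceil\tau\sqrt{b/\Lambda}\,\rceil$ ticks gives error at most $\ell-1+\sigma^2/(|S|\ell)\le2\tau\sqrt{b/\Lambda}$. Dividing the two bounds proves the theorem. □

## 6 Conclusions

For non-explosive Gaussian autoregressions observed with bounded anisotropy, the cost of partial correctness over time is decided by the roots of one polynomial. Without an undamped oscillation, a logarithmic number of additive moments lets any set of nodes nearly reproduce its centralized Kalman filter. The nodes need no knowledge of one another while they measure. With an undamped oscillation and a fine clock, even a constant-factor guarantee requires summaries that grow linearly with time.

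Some questions remain open. For planar Brownian motion, our upper bound is linear in $\kappa$ and our lower bound is of order $\sqrt\kappa$. We have not determined the best dependence on $\varepsilon$. Theorem 1 also does not cover signals with a moving-average part, sensors that observe different components of the state, or sensors with unknown biases such as those in the calibration task of [1].
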